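\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\ee}{\mathbf e}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Identifying $K$ point heat sources in a square plate: $(\log\log K)^{\log 2+o(1)}$ sensors are necessary and sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
We determine how many fixed temperature sensors are needed to identify every configuration of at most $K$ constant point heat sources in a compact region of a rectangular plate. When the squared aspect ratio is rational, and in particular for the square, the answer is $(\log\log K)^{\log2+o(1)}$. Almost every layout of this size determines the number, locations, and strengths of the sources among all nonnegative source distributions, with no separation assumption. Below this size, every layout fails. With $6K+1$ generic sampling times, the same sensors attain the optimal resolution exponents: configurations are recovered with H\"older exponent $1/(2K-1)$, and $K$ sources at separation $\delta$ leave a residual of order at least $\delta^{2K-2}$ in any fit with fewer sources. In the whole space, by contrast, every layout needs at least $(1-o(1))\log K/\log\log K$ sensors. The sufficiency proof shows that a finite source configuration always excites a mode whose eigenvalue has few prime factors. The necessity proof constructs invisible sources from arithmetic rotations of the plane.
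\end{abstract}

\section{Introduction}

In thermal monitoring, sensors are installed before anything is known about the heat sources they will have to locate. A single layout must therefore serve all source configurations, including those with an unexpected count or with closely spaced members. Yang and Deng \cite{YD} studied the reconstruction of an unknown number of constant point sources from three or four temperature histories, in the whole space and in a square plate. They proved uniqueness for one source in the whole space and analyzed close pairs locally. Their criterion for correct source counting assumes that the true response is separated from every response with fewer sources. How many sensors make this assumption true, or even make the sources unique, was not determined.

In the whole space, a temperature history records the unlabeled distances from its sensor to the sources. Ling et al.\ \cite{Ling} stated a uniqueness result for three sensors in the plane. Jin and Zhou \cite{JZ} showed that noncollinearity of three sensors is insufficient, and proved that $dK+1$ is the least number for which \emph{every} layout in general position in $\R^d$ identifies $K$ sources. They left open what a generic or designed layout can achieve. For unit strengths, the lifting $z\mapsto(z,|z|^2)$ turns distances into linear projections. The theorem of Lester and S{\o}rensen \cite{LS}, which extends that of Matou\v sek et al.\ \cite{MPS}, then shows that $O(\log K\log\log K)$ generic sensors suffice.

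In a bounded domain, the classical condition for observing arbitrary distributions requires at least as many sensors as the largest eigenvalue multiplicity \cite{Sakawa}. This number is two for the disc, where two boundary flux sensors are known to determine the source \cite{HR,RZ,DCK}. It is one for a rectangle with irrational squared aspect ratio. For the square and all remaining rectangles the multiplicities are unbounded, so this approach gives no finite sensor count. It also gives no lower bound for point sources, because the invisible sources it produces are eigenfunctions.

In this work, we settle the question for these plates. The least number $S_*(K)$ of sensors that identifies $K$ sources satisfies
\begin{equation}\label{eq:main}
 \log_2S_*(K)=\ell_K+O\bigl(\sqrt{\ell_K}\bigr),\qquad \ell_K=\log\log\log K,
\end{equation}
where $\log$ is the natural logarithm. In particular,
\[
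 S_*(K)=(\log\log K)^{\log2+o(1)} .
\]
The upper bound holds for almost every layout and for explicit ones (Theorem~\ref{thm:upper}). The lower bound holds for every layout (Theorem~\ref{thm:lower}), so no finite array identifies an unrestricted number of sources. The same number of sensors gives global stability from finitely many readings (Theorem~\ref{thm:stable}). For these layouts this proves the separation assumed in \cite{YD}, and supplies lower bounds matching the quadratic and cubic close-pair estimates there, with their analogues for any source count.

Section~\ref{sec:model} sets out the plate model. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two halves of \eqref{eq:main}, and the latter also treats the whole space. Section~\ref{sec:stable} concerns finite sampling and resolution, and Section~\ref{sec:end} discusses the scope of the results.

\section{Plate responses and the identification problem}\label{sec:model}

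\subsection{Constant sources and sensor layouts}

Let $\mathcal D=(0,L_1)\times(0,L_2)$ and $\kappa>0$, and consider
\[
 \partial_tu-\kappa\Delta u=\mu\ \text{ in }\mathcal D,\qquad u=0\ \text{ on }\partial\mathcal D,\qquad u(\cdot,0)=0 .
\]
The source region $\mathcal Z$ and the sensor region $\mathcal B$ are disjoint compact subsets of $\mathcal D$ with nonempty interiors. We also fix a closed rectangle $\mathcal Z'$ with $\mathcal Z\subset\mathcal Z'\subset\mathcal D$. A \emph{configuration} is a finite sum $\mu=\sum_ja_j\delta_{z_j}$ with distinct $z_j\in\mathcal Z$ and $a_j>0$. A \emph{layout} consists of distinct points $b_1,\ldots,b_S\in\mathcal B$. Writing $G$ for the Dirichlet heat kernel, the temperature at a sensor is
\[
 u_\mu(b,t)=\int_0^t\langle\mu,G(b,\cdot,s)\rangle\,ds .
\]

A layout \emph{identifies $K$ sources} if the following holds. Whenever a configuration $\mu$ with at most $K$ sources and a finite nonnegative measure $\mu'$ on $\mathcal Z$ give the same temperatures at all sensors on some open time interval, then $\mu'=\mu$. No bound on the count is imposed on $\mu'$. The least size of such a layout is $S_*(K)$. Unless stated otherwise, constants depend only on $\mathcal D$, $\mathcal Z$, $\mathcal Z'$, and $\mathcal B$. We write $\ee(x)=e^{2\pi\mathrm ix}$.

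\subsection{Modal information at the sensors}

For $z=(z^{(1)},z^{(2)})$, put
\[
 \phi_{mn}(z)=\sin\frac{\pi mz^{(1)}}{L_1}\,\sin\frac{\pi nz^{(2)}}{L_2},\qquad
 Q(m,n)=\frac{m^2}{4L_1^2}+\frac{n^2}{4L_2^2}.
\]
Then
\begin{equation}\label{eq:kernel}
 G(b,z,t)=\frac4{L_1L_2}\sum_{m,n\geq1}e^{-4\pi^2\kappa Q(m,n)t}\phi_{mn}(b)\phi_{mn}(z).
\end{equation}
The multiplicity of the level $N$ is $r(N)=\#\{m,n\geq1:Q(m,n)=N\}$.

Let $\nu$ be a compactly supported distribution in $\mathcal D$. Its coefficients $\widehat\nu(m,n)=\langle\nu,\phi_{mn}\rangle$ grow at most polynomially and determine $\nu$. Call $\nu$ \emph{invisible} if $\langle\nu,G(b_i,\cdot,t)\rangle=0$ for all $i$ and all $t>0$. By analyticity in $t$, two sources give the same temperatures on an interval exactly when their difference is invisible. By uniqueness of Dirichlet series, invisibility is equivalent to
\begin{equation}\label{eq:levels}
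 \sum_{Q(m,n)=N}\widehat\nu(m,n)\phi_{mn}(b_i)=0\qquad\text{for all $N$ and $i$}.
\end{equation}

A layout is \emph{regular} if the $S\times r(N)$ matrix of \eqref{eq:levels} has rank $r(N)$ whenever $r(N)\leq S$. For a regular layout,
\begin{equation}\label{eq:seen}
 \nu\text{ invisible and }r(Q(m,n))\leq S\quad\Longrightarrow\quad\widehat\nu(m,n)=0 .
\end{equation}
The eigenfunctions are linearly independent, so the determinant of the first $r(N)$ rows does not vanish identically. Up to a constant factor, it is a Laurent polynomial with integer coefficients in the numbers $\exp(\mathrm i\pi b_i^{(l)}/L_l)$. Hence almost every layout is regular. By the Lindemann--Weierstrass theorem, a layout is also regular if the $2S$ numbers $\pi b_i^{(l)}/L_l$ are rational multiples of square roots of distinct primes.

If $(L_1/L_2)^2$ is irrational, then $r(N)\leq1$, and \eqref{eq:seen} gives the classical conclusion $S_*(K)=1$. \emph{From now on $(L_1/L_2)^2$ is rational.} After rescaling space and time, there are positive integers $\alpha,\beta$ with
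\[
 L_1=\frac1{2\alpha},\qquad L_2=\frac1{2\sqrt\beta},\qquad Q(m,n)=\alpha^2m^2+\beta n^2 .
\]
Thus $Q(m,n)$ is the norm of $\alpha m+n\sqrt{-\beta}$ in the ring of integers $\mathcal O$ of $\Q(\sqrt{-\beta})$. A prime is called \emph{split} if it splits in $\mathcal O$. For the square, these are the primes $p\equiv1\pmod4$. Let $v_p$ be the $p$-adic valuation. The ring $\mathcal O$ has at most six units and at most $\prod_{p\text{ split}}(v_p(N)+1)$ ideals of norm $N$, so
\begin{equation}\label{eq:mult}
 r(N)\leq6\prod_{p\text{ split}}2^{v_p(N)} .
\end{equation}
Mertens' theorem for arithmetic progressions gives
\begin{equation}\label{eq:mertens}
 \sum_{p\leq y,\ p\text{ split}}\frac2p=\log\log y+O(1).
\end{equation}

\section{Identification from few sensors}\label{sec:upper}

By \eqref{eq:seen} and \eqref{eq:mult}, it suffices to find one nonzero coefficient whose level has few split prime factors. The sources stay away from the edge of the plate, so each row of coefficients is an exponential sum with a gap in its frequencies. We use this gap to avoid prescribed prime factors larger than a constant times $\log K$. The smaller primes then contribute about $\log\log\log K$ factors.

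\subsection{Exponential sums with a frequency gap}

An \emph{exponential polynomial} is a finite sum $f(n)=\sum_xc_x(n)\ee(nx)$, $n\in\Z$, with distinct frequencies $x\in\R/\Z$ and nonzero polynomials $c_x$. The functions $n^j\ee(nx)$ are linearly independent on every half-line of integers, so this representation is unique. The next proof uses an annihilating multiplier, as in Prony's method, with a random choice of its frequencies.

\begin{proposition}\label{prop:gap}
Let $f\neq0$ be an exponential polynomial with at most $M$ frequencies, none of which lies in some open arc of length $\gamma\in(0,1)$. Let $q\geq1$ be an integer and $y\geq\max\{6,12\gamma^{-1}\log_2M\}$. Let $\mathcal P$ be a finite set of primes $p>y$ not dividing $q$, and for each let $R_p$ be a set of at most two residues modulo $p$. Then the set
\[
 \{n\in\Z:\ f(n)\neq0,\ \ n\bmod p\notin R_p\text{ for all }p\in\mathcal P\}
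\]
meets more than $\gamma q/2$ residue classes modulo $q$.
\end{proposition}

\begin{proof}
Let $E$ be the set of classes that it meets, and suppose that $|E|\leq\gamma q/2$. For $\tau\in\{1,3\}^{\mathcal P}$, define
\[
 g_\tau(n)=\prod_{a\in E}\Bigl\{1-\ee\Bigl(\frac{n-a}q\Bigr)\Bigr\}
 \prod_{p\in\mathcal P}\prod_{a\in R_p}\Bigl\{1-\ee\Bigl(\frac{\tau_p(n-a)}p\Bigr)\Bigr\}.
\]
Then $fg_\tau$ vanishes on $\Z$. Expanding the product gives terms whose frequencies are represented by the real numbers
\begin{equation}\label{eq:sigma}
 \sigma=\frac jq+\sum_{p\in\mathcal P}\frac{u_p}p,\qquad0\leq j\leq|E|,\quad u_p\in\{0,\tau_p,2\tau_p\}.
\end{equation}
Here $j<q$ and $u_p\leq6<p$. By the Chinese remainder theorem, $\sigma\bmod1$ determines $j$ and all $u_p$, independently of $\tau$. In particular, the constant term of $g_\tau$ is $1$.

Let $x_0$ be the first frequency of $f$ after the empty arc. Thus $x_0-\sigma$ is not a frequency for $0<\sigma<\gamma$. Let $x\neq x_0$ be another frequency, and suppose that $x_0-x\equiv\sigma\pmod1$ for some $\tau$ and some $\sigma$ in \eqref{eq:sigma}. Then $\sigma\geq\gamma$. The set $\mathcal P_x=\{p:u_p\neq0\}$ therefore satisfies
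\[
 \gamma\leq\frac\gamma2+\frac{6|\mathcal P_x|}y,\qquad\text{so}\qquad|\mathcal P_x|\geq\log_2M .
\]
For $p\in\mathcal P_x$, the number $u_p$ lies in exactly one of $\{1,2\}$ and $\{3,6\}$, so $x$ determines $\tau_p$. Hence $x_0-x$ is a frequency of $g_\tau$ for at most a fraction $2^{-|\mathcal P_x|}\leq1/M$ of the choices of $\tau$.

There are at most $M-1$ frequencies $x\neq x_0$, so some $\tau$ avoids all these differences. For this $\tau$, the coefficient of $\ee(nx_0)$ in $fg_\tau$ is $c_{x_0}\neq0$, a contradiction.
\end{proof}

\subsection{An excited mode of small multiplicity}

We use two classical results.
\begin{enumerate}[label=(\Alph*),leftmargin=*]
\item (Skolem--Mahler--Lech \cite{Lech}.) The nonnegative integer zeros of an exponential polynomial form the union of a finite set and finitely many infinite arithmetic progressions.
\item (Richert \cite{Richert}.) Let $\Psi$ be an irreducible quadratic polynomial with integer coefficients and positive leading coefficient. If no prime divides all its values, then $\Psi(j)$ has at most three prime factors, counted with multiplicity, for infinitely many $j\geq1$.
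\end{enumerate}

\begin{proposition}\label{prop:mode}
There is a constant $C$ such that the following holds for all sufficiently large $M$. If $\nu\neq0$ is a distribution of any order supported on at most $M$ points of $\mathcal Z'$, then there are $m,n\geq1$ with
\[
 \widehat\nu(m,n)\neq0,\qquad\log_2r(Q(m,n))\leq\ell_M+C\sqrt{\ell_M}.
\]
\end{proposition}

\begin{proof}
Fix $m\geq1$ such that $f(n)=\widehat\nu(m,n)$ is not identically zero. Since $\nu$ is a finite combination of derivatives of Dirac masses, $f$ is an exponential polynomial. Its frequencies are among the at most $2M$ numbers $\pm z^{(2)}/(2L_2)$, $z\in\operatorname{supp}\nu$. They avoid an open arc about $0$ of length $\gamma=\min_{\mathcal Z'}z^{(2)}/L_2$. Put $y=12\gamma^{-1}\log_2(2M)$. For large $M$, we have $y\geq\max\{6,\beta\}$ and $\log\log y=\ell_M+O(1)$.

\emph{Step 1: small primes.} Let
\[
 Y(n)=\sum_{p\leq y,\ p\text{ split}}v_p(Q(m,n)),
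\]
and let $n$ have the Haar distribution on $\prod_{p\leq y}\Z_p$. The summands are independent. For split $p$, the number $-\beta$ is a square in $\Q_p$, so $Q(m,n)=\beta(n-\theta)(n+\theta)$ with $\theta\in\Q_p$. Moreover, $\mathbb P\{v_p(n\pm\theta)\geq j\}\leq p^{-j}$ for $j\geq1$. The summand at $p$ thus has mean at most $v_p(\beta)+2/(p-1)$ and second moment $O(v_p(\beta)^2+1/p)$, uniformly in $m$.

By \eqref{eq:mertens}, $Y$ has mean at most $\ell_M+O(1)$ and variance $O(\ell_M)$. Chebyshev's inequality gives a constant $C'$ with
\[
 \mathbb P\{Y>B\}\leq\gamma/2,\qquad B=\ell_M+C'\sqrt{\ell_M}.
\]
The event $Y>B$ depends only on $n$ modulo $q=\prod_{p\leq y}p^{\lfloor B\rfloor+1}$. It therefore consists of at most $\gamma q/2$ residue classes.

\emph{Step 2: a progression on which $f$ is eventually nonzero.} Let $D\geq1$ be a common multiple of the differences of the progressions in (A). If a class modulo $D$ contains infinitely many positive zeros of $f$, then $f$ vanishes at all its large elements, and hence on the whole class.

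Let $\mathcal P$ consist of the prime divisors of $D$ exceeding $y$. Let $R_p$ be the set of roots of $Q(m,\cdot)$ modulo $p$. Since $p\nmid\beta$, we have $|R_p|\leq2$. Proposition~\ref{prop:gap} and Step~1 provide an integer $n_0$ with
\[
 f(n_0)\neq0,\qquad Y(n_0)\leq B,\qquad p\nmid Q(m,n_0)\quad(p\in\mathcal P).
\]
In particular, $f(n)\neq0$ for all large $n\equiv n_0\pmod D$.

\emph{Step 3: the remaining primes.} Let $N_0$ be the largest divisor of $Q(m,n_0)$ composed of primes at most $y$. Put $W=N_0D\prod_{p\leq y}p$ and
\[
 \Psi(j)=\frac{Q(m,n_0+Wj)}{N_0}=\frac{Q(m,n_0)}{N_0}+\beta\frac W{N_0}\,j(2n_0+Wj).
\]
This integer quadratic has no real root, so it is irreducible over $\Q$. If $p\leq y$ or $p\mid D$, then $\Psi(j)\equiv\Psi(0)\not\equiv0\pmod p$. Any other prime exceeds $6$ and does not divide the leading coefficient, so it cannot divide all values.

By (B), there are arbitrarily large $n=n_0+Wj$ for which $Q(m,n)/N_0$ has at most three prime factors. For large such $n$, Step~2 gives $f(n)\neq0$, and \eqref{eq:mult} gives $r(Q(m,n))\leq6\cdot2^{B+3}$.
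\end{proof}

\subsection{Identification with an unknown source count}

To apply Proposition~\ref{prop:mode}, we must bound the support of a competing source $\mu'$. The image sources of the plate have both signs and may cancel. We handle this by working outward from a sensor.

\begin{proposition}\label{prop:competitor}
There are constants $S_0$ and $C_0\geq1$ with the following property. Suppose that a layout has at least $S_0$ sensors, that $\mu$ is a configuration with at most $K$ sources, where $K\geq2$, and that $\mu'$ is a finite nonnegative measure on $\mathcal Z$. If $\mu'-\mu$ is invisible, then $\mu'$ is supported on at most $K^{C_0}$ points.
\end{proposition}

\begin{proof}
Let $\mathcal W$ be the group generated by the reflections in the sides of $\mathcal D$. The method of images gives
\[
 G(b,z,t)=\frac1{4\pi\kappa t}\sum_{g\in\mathcal W}\det(g)\exp\Bigl(-\frac{|b-gz|^2}{4\kappa t}\Bigr).
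\]
Write $\rho_{b,g}(z)=|b-gz|$. Uniqueness of the Laplace transform yields, for each sensor $b$, the identity of locally finite measures
\begin{equation}\label{eq:dist}
 \sum_{g\in\mathcal W}\det(g)\,(\rho_{b,g})_*(\mu'-\mu)=0\qquad\text{on }[0,\infty).
\end{equation}
For $b,z\in\mathcal D$ and $g\neq\mathrm{id}$, comparison of coordinates shows that $|b-gz|>|b-z|$. By compactness and discreteness of $\mathcal W$, there is $c>0$ such that
\[
 |b-gz|\geq|b-z|+3c\qquad(b\in\mathcal B,\ z\in\mathcal Z,\ g\neq\mathrm{id}).
\]
If $S_0$ is large enough, two sensors, say $b_1$ and $b_2$, are within distance $c$.

Let $A(s)$ be the number of points of $\operatorname{supp}\mu'$ in the disc $|z-b_1|<s$, so that $A(s)=0$ for $s\leq0$. Let $s\leq\operatorname{diam}\mathcal D+c$, suppose that $A(s-c)$ is finite, and take $b\in\{b_1,b_2\}$. Only boundedly many $g$ contribute to \eqref{eq:dist} on $[0,s+c)$. For $g\neq\mathrm{id}$, only points with $|z-b_1|<s-c$ contribute. On this interval, $(\rho_{b,\mathrm{id}})_*\mu'$ is therefore carried by at most $C\{K+A(s-c)\}$ radii.

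Since $\mu'\geq0$, its restriction to the disc $|z-b_1|<s$ is carried by the intersections of the corresponding circles about $b_1$ and $b_2$. Consequently,
\[
 A(s)\leq2C^2\{K+A(s-c)\}^2 .
\]
A bounded number of iterations proves the claim.
\end{proof}

\begin{theorem}[Sufficient number of sensors]\label{thm:upper}
There are constants $C$ and $K_0$ such that, for $K\geq K_0$, every regular layout with
\[
 \log_2S\geq\ell_K+C\sqrt{\ell_K}
\]
identifies $K$ sources. Moreover,
\begin{equation}\label{eq:noghost}
 \text{no nonzero distribution supported on at most $2K$ points of $\mathcal Z'$ is invisible.}
\end{equation}
\end{theorem}

\begin{proof}
Put $M=K+K^{C_0}\geq2K$, so that $\ell_M=\ell_K+o(1)$. For suitable $C$ and $K_0$, we have $S\geq S_0$, and Proposition~\ref{prop:mode} and \eqref{eq:seen} exclude nonzero invisible distributions on at most $M$ points of $\mathcal Z'$. This proves \eqref{eq:noghost}. If $\mu'\geq0$ has the same temperatures as a configuration $\mu$ with at most $K$ sources, then $\mu'-\mu$ is supported on at most $M$ points by Proposition~\ref{prop:competitor}. Hence $\mu'=\mu$.
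\end{proof}

\section{Indistinguishable source configurations}\label{sec:lower}

\subsection{The finite plate}

An invisible source must satisfy the infinitely many equations \eqref{eq:levels}. We construct a finite set of locations on which these equations have smaller rank than the number of unknown strengths. The set is cut from a periodic set that grows only by a bounded factor under certain rotations and translations. The use of almost invariant sets in such a dimension count goes back to Tamari's argument for amenable group rings \cite{Tamari}.

\begin{theorem}[Necessary number of sensors]\label{thm:lower}
There are constants $C$ and $K_0$ such that the following holds for $K\geq K_0$. For every layout with
\[
 \log_2S\leq\ell_K-C\sqrt{\ell_K},
\]
there are two nonempty configurations with disjoint supports and at most $K$ sources in total that give the same temperature at every sensor for all $t>0$.
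\end{theorem}

\begin{proof}
Identify $\R^2$ with $\mathbb C$, and write $\xi\cdot z=\operatorname{Re}(\xi\bar z)$. The lattices
\[
 \Gamma=\alpha\Z+\mathrm i\sqrt\beta\,\Z\subset\mathcal O,\qquad\Lambda=2L_1\Z+2\mathrm iL_2\Z
\]
are dual. For $\varepsilon\in\{\pm1\}^2$, put $b^\varepsilon=(\varepsilon_1b^{(1)},\varepsilon_2b^{(2)})$. Expanding the sines gives
\[
 \sum_{Q(m,n)=N}\phi_{mn}(z)\phi_{mn}(b)=\frac1{16}\sum_\varepsilon\varepsilon_1\varepsilon_2\sum_{\xi\in\Gamma,\ |\xi|^2=N}\ee\bigl(\xi\cdot(z-b^\varepsilon)\bigr).
\]
List the points $b_i^\varepsilon$ as $c_1,\ldots,c_{4S}$. By \eqref{eq:levels}, a measure $\nu$ is invisible if
\begin{equation}\label{eq:circles}
 \sum_{\xi\in\Gamma,\ |\xi|^2=N}\int\ee\bigl(\xi\cdot(z-c_i)\bigr)\,d\nu(z)=0\qquad\text{for all $N$ and $i$}.
\end{equation}

We fix four constants. Let $f_0\geq3$ be an integer with $f_0\mathcal O\subset\Gamma$, and let $h$ be the order of the ray class group of $\mathcal O$ modulo $f_0$. Since $\mathcal Z$ has interior, there is $\eta>0$ such that, for all large $q$, every translate of $q^{-1}\Lambda$ has between $2\eta q^2$ and $q^2$ points in $\mathcal Z$. Let $y_1\geq\max\{f_0,6/\eta\}$ be an integer. Now set
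\[
 y=\lfloor(\log K)^{1/5}\rfloor,\qquad\mathcal P=\{p\text{ split}:y_1<p\leq y\},\qquad P=\prod_{p\in\mathcal P}p,\qquad q=P^2 .
\]
Then $P\leq4^y$ and $\log\log y=\ell_K+O(1)$. Throughout, $K$ is large, and in particular $4S\leq y$.

\emph{Step 1: arithmetic rotations.} The set
\[
 U=\{\omega\in1+f_0\mathcal O[1/P]:|\omega|=1\}
\]
is a group, with $\omega^{-1}=\bar\omega$. Choose a prime ideal $\mathfrak p$ above each $p\in\mathcal P$, and put $v(\omega)=(v_{\mathfrak p}(\omega))_p\in\Z^{\mathcal P}$. We have $v_{\bar{\mathfrak p}}(\omega)=-v_{\mathfrak p}(\omega)$, and all other valuations of $\omega$ vanish. Let
\[
 U_j=\{\omega\in U:\norm{v(\omega)}_\infty\leq j\}.
\]
For $\omega\in U_j$, we have $P^j(\omega-1)\in\mathcal O\cap f_0\mathcal O[1/P]=f_0\mathcal O$. Taking $j=0$ and using $|\omega-1|<f_0$ shows that the homomorphism $v$ is injective. It follows that
\begin{equation}\label{eq:U}
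 |U_j|\leq(2j+1)^y,\qquad P^j\omega\Gamma\subset\Gamma,\qquad P^j\omega\Lambda\subset\Lambda\qquad(\omega\in U_j).
\end{equation}
The last inclusion is dual to the second one for $\bar\omega$.

\emph{Step 2: most frequencies lie in large classes.} Call $\xi,\xi'\in\Gamma$ equivalent if $\xi'\in U\xi$. Equivalent frequencies lie on one circle about the origin. Put $U(\xi)=\{\omega\in U:\omega\xi\in\Gamma\}$ and
\[
 s=\lfloor\ell_K-C'\sqrt{\ell_K}\rfloor,\qquad H=2^s/(s+1)^h,
\]
where $C'$ is chosen below. Call $\xi$ \emph{good} if $p^2\nmid|\xi|^2$ for all $p\in\mathcal P$ and $|U(\xi)|\geq H$. This is a property of the equivalence class. The first condition implies $U(\xi)\subset U_1$. By \eqref{eq:U}, goodness therefore depends only on $\xi$ modulo $q\Gamma$, and so does $U(\xi)$ for good $\xi$.

We claim that at most $\eta q^2$ of the $q^2$ cosets of $q\Gamma$ are not good. The index of $\Gamma$ in $\mathcal O$ is prime to $q$, so $\Gamma/q\Gamma\cong\mathcal O/q\mathcal O$. For a uniformly random coset, the first condition fails with probability at most $\sum_{p>y_1}3p^{-2}\leq\eta/2$. The prime ideals above $\mathcal P$ divide $\xi$ independently, each with probability $1/p$. By \eqref{eq:mertens}, the number that do so has mean $\ell_K+O(1)$, and its variance is at most its mean. For a suitable constant $C'$, this number is at least $s$ with probability at least $1-\eta/2$.

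Suppose that the first condition holds and that $s$ such ideals divide $\xi$. They lie above distinct rational primes. Among any $h$ elements of a group of order $h$, some nonempty subfamily has trivial product. Every subset of our $s$ ideals is thus the union of a subset with trivial ray class and a set of fewer than $h$ ideals. Hence at least $H$ subsets have trivial ray class.

The product of such a subset is $\varpi\mathcal O$, where $\varpi\in1+f_0\mathcal O$ divides $\xi$. Then $\omega=\bar\varpi/\varpi\in U$, and
\[
 \omega\xi-\xi=(\bar\varpi-\varpi)\,\xi/\varpi\in f_0\mathcal O\subset\Gamma .
\]
Different subsets give different $v(\omega)$. Thus $|U(\xi)|\geq H$, which proves the claim.

Call a good $\xi$ \emph{leading} if $v(\omega)\leq0$ in lexicographic order for all $\omega\in U(\xi)$. Each good class has exactly one leading element, and the leading elements form a union of cosets of $q\Gamma$. Counting lattice points in large discs about the origin shows that there are at most $q^2/H$ such cosets.

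\emph{Step 3: candidate locations.} There is an integer $0\leq A<y^2$ with $|U_{A+1}|\leq2|U_A|$. Otherwise $2^{y^2}<|U_{y^2}|\leq(2y^2+1)^y$, which is false for large $y$. Put $\Lambda_0=q^{-1}P^{-A-1}\Lambda$ and
\[
 W_R=\Lambda_0+\Bigl\{\sum_{i=1}^{4S}\zeta_ic_i:\ \zeta_i\in P^{-A}\mathcal O,\ |\zeta_i|\leq R\Bigr\}.
\]
Let $w_R$ be the number of cosets of $\Lambda_0$ in $W_R$. Distinct points of $\mathcal O$ are at distance at least one, so
\[
 w_R\leq(2RP^A+1)^{8S}\leq2^{5y^4}\qquad(0\leq R\leq y^5).
\]
The same doubling argument gives an integer $0\leq R<y^5$ with $w_{R+1}\leq2w_R$. Define
\[
 X=\bigcup_{\omega\in U_A}\omega(z_0+W_R),\qquad X^+=\bigcup_{\omega\in U_{A+1}}\omega(z_0+W_{R+1}).
\]
We choose $z_0\in\mathbb C$ so that the first union is disjoint. This excludes only countably many values.

By \eqref{eq:U}, $\omega\Lambda_0$ contains $q^{-1}\Lambda$ for every $\omega\in U_{A+1}$. Comparison of covolumes shows that the index is $P^{2A+2}$. Therefore $X$ is a union of exactly
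\[
 n_X=|U_A|\,w_R\,P^{2A+2}
\]
cosets of $q^{-1}\Lambda$, and $X^+$ is a union of at most $4n_X$ such cosets. For $\omega'\in U_A$ and $w\in W_R$, we have $\omega'(z_0+w)-c_i=\omega'(z_0+w-\bar\omega'c_i)$ with $w-\bar\omega'c_i\in W_{R+1}$. Consequently,
\begin{equation}\label{eq:folner}
 \bar\omega(X-c_i)\subset X^+\qquad(\omega\in U_1,\ 1\leq i\leq4S).
\end{equation}

\emph{Step 4: dimension count.} Let $V$ be the space of complex measures on $X\cap\mathcal Z$. Then
\[
 2\eta q^2n_X\leq\dim V\leq q^2n_X\leq2^{6y^4}\leq K .
\]
Impose on $\nu\in V$ the conditions
\begin{align}
 \int\ee(\xi\cdot z)\,d\nu(z)&=0&&\text{for all $\xi\in\Gamma$ that are not good},\label{eq:bad}\\
 \sum_{\omega\in U(\xi)}\int\ee\bigl(\xi\cdot\bar\omega(z-c_i)\bigr)\,d\nu(z)&=0&&\text{for all leading $\xi$ and all $i$}.\label{eq:good}
\end{align}
Since $\xi\cdot\bar\omega z=\omega\xi\cdot z$, the left side of \eqref{eq:good} is the contribution of the class of $\xi$ to \eqref{eq:circles}. These conditions therefore imply \eqref{eq:circles}.

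Let $\xi$ range over one coset of $q\Gamma$. If $z-z'\in q^{-1}\Lambda$, then $\ee(\xi\cdot z)$ and $\ee(\xi\cdot z')$ are proportional as functions of $\xi$ on this coset. The left side of \eqref{eq:bad} thus lies in a fixed space of functions of dimension at most $n_X$. Likewise, by \eqref{eq:folner} and the constancy of $U(\xi)$ on a leading coset, the left side of \eqref{eq:good} lies in a fixed space of dimension at most $4n_X$. Summing over cosets and over $i$, the total rank of the conditions is at most
\[
 \eta q^2n_X+4S\cdot\frac{q^2}H\cdot4n_X=\Bigl(\eta+\frac{16S}H\Bigr)q^2n_X .
\]
With $C=C'+1$ and $K$ large, we have $16S<\eta H$. The rank is then less than $\dim V$, so $V$ contains a nonzero invisible measure.

Since $G$ is real, we may pass to the real or imaginary part and assume that this measure is real. Since $G>0$ inside the plate, its positive and negative parts are both nonzero. They are the required configurations.
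\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} prove \eqref{eq:main}. The configurations $\mu,\mu'$ in Theorem~\ref{thm:lower} can be scaled to meet any upper bound on the strengths. Moreover, $\mu$ and $(\mu+\mu')/2$ have the same temperatures and different source counts. Below the threshold, even the count is not determined.

\subsection{The whole space}

Without a boundary, far more sensors are needed. The following explicit construction replaces the parallelepiped used for linear projections \cite{MPS} by a configuration indexed by permutations.

\begin{proposition}\label{prop:whole}
Let $d\geq2$. For any $S\geq1$ sensors in $\R^d$, every nonempty open set contains two disjoint nonempty sets of at most $(S+1)!/2$ unit sources each that give the same whole-space temperatures at all sensors and times. Identification of $K$ sources therefore requires $S\geq(1-o(1))\log K/\log\log K$.
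\end{proposition}

\begin{proof}
The whole-space response depends on a source location only through its distance to the sensor. Choose a plane meeting the open set. For sources in this plane, the distance to a sensor is a function of the distance to its orthogonal projection. After projecting and discarding repetitions, we may assume that $d=2$. Place the origin $b_0=0$ in the open set so that $b_0,b_1,\ldots,b_S\in\mathbb C$ are distinct.

Let $\omega_l=e^{\mathrm i\epsilon\theta_l}$, $l=0,\ldots,S$, with real $\epsilon$ and $\theta_l$. For a permutation $\sigma$ of $\{0,\ldots,S\}$, define
\[
 z_\sigma=\bar\omega_{\sigma(0)}\sum_{j=1}^S(1-\omega_{\sigma(j)})b_j
 =-\mathrm i\epsilon\sum_{j=0}^S\theta_{\sigma(j)}b_j+O(\epsilon^2).
\]
The linear forms in $\theta$ on the right are distinct. For generic $\theta$ and small $\epsilon>0$, the points $z_\sigma$ are therefore distinct, lie in the open set, and avoid the sensors. For $i\geq1$,
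\[
 |z_\sigma-b_i|=\Bigl|\sum_{j\neq0,i}(1-\omega_{\sigma(j)})b_j+(1-\omega_{\sigma(0)}-\omega_{\sigma(i)})b_i\Bigr|.
\]
This is unchanged when $\sigma(0)$ and $\sigma(i)$ are exchanged, an operation that reverses parity. The even and odd permutations thus give the same multiset of distances to each sensor. Identification requires $(S+1)!>2K$, and Stirling's formula completes the proof.
\end{proof}

\section{Finite sampling and close-source resolution}\label{sec:stable}

We return to the plate. For sampling times $t_1,\ldots,t_T$, let $F\nu=(u_\nu(b_i,t_l))_{i,l}\in\R^{ST}$. When sources collide, a normalized difference of two configurations tends to a combination of derivatives of Dirac masses. Property \eqref{eq:noghost} covers these limits, and this leads to a uniform estimate. The choice of times follows the dimension argument of Sontag \cite{Sontag}.

\begin{theorem}[Stability from finitely many readings]\label{thm:stable}
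Let $K\geq1$, and suppose that the layout satisfies \eqref{eq:noghost}. Let $T=6K+1$. For almost every $(t_1,\ldots,t_T)\in(0,\infty)^T$, there is a constant $C$, depending also on $K$, $\kappa$, the layout, and the times, such that
\begin{equation}\label{eq:stable}
 \Bigl|\int g\,d\nu\Bigr|\leq C\norm g_{C^{j-1}(\mathcal Z')}\norm{F\nu}_2
\end{equation}
for all $g\in C^\infty(\R^2)$, all $1\leq j\leq2K$, and all signed measures $\nu$ on at most $j$ points of $\mathcal Z$.
\end{theorem}

\begin{proof}
For nodes $\mathbf z=(z_1,\ldots,z_M)$, possibly repeated, the Kergin interpolant \cite{Kergin,MM} is
\[
 \mathcal K_{\mathbf z}g(x)=\sum_{j=1}^M\int_{\Delta_j}D^{j-1}g(s_1z_1+\cdots+s_jz_j)[x-z_1,\ldots,x-z_{j-1}]\,ds .
\]
Here the simplex $\Delta_j=\{s\in[0,1]^j:\sum s_l=1\}$ carries the uniform measure of mass $1/(j-1)!$. This polynomial has degree less than $M$ and agrees with $g$ at the nodes. It equals $g$ when $g$ is a polynomial of degree less than $M$.

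Take $M=2K$. Let $\mathfrak m_\nu$ be the restriction of $\nu$ to the polynomials of degree less than $M$, normed by the Euclidean norm of the moments. If $\nu$ has at most $j$ atoms, interpolation with $j$ nodes gives
\[
 \Bigl|\int g\,d\nu\Bigr|\leq C\norm g_{C^{j-1}(\mathcal Z')}|\mathfrak m_\nu| .
\]
It remains to prove that $|\mathfrak m_\nu|\leq C\norm{F\nu}_2$.

Let $\Sigma$ be the closure of
\[
 \Bigl\{(\mathbf z,\mathfrak m_\nu):\ \mathbf z\in(\mathcal Z')^M,\ \nu=\sum_ja_j\delta_{z_j},\ a\in\R^M,\ |\mathfrak m_\nu|=1\Bigr\}.
\]
It is compact and semialgebraic, of dimension at most $3M-1$. For $\chi=(\mathbf z,\mathfrak m)\in\Sigma$, define $\langle\nu_\chi,g\rangle=\mathfrak m(\mathcal K_{\mathbf z}g)$. This is continuous in $\chi$, and $\nu_\chi=\nu$ when $\chi=(\mathbf z,\mathfrak m_\nu)$ lies in the displayed set. Hence every $\nu_\chi$ is a distribution supported on its nodes. It is nonzero because it restricts to $\mathfrak m$ on polynomials of degree less than $M$. Put
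\[
 \Phi(\chi,t_1,t)=\Bigl(\int_{t_1}^t\langle\nu_\chi,G(b_i,\cdot,s)\rangle\,ds\Bigr)_{i=1}^S .
\]
By \eqref{eq:kernel}, this is the restriction of a real-analytic function of $(\mathbf z,\mathfrak m,t_1,t)$. By \eqref{eq:noghost}, it does not vanish identically in $t$ for any $\chi\in\Sigma$ and $t_1>0$.

Fix $t_1$, and let $\mathcal M\subset\Sigma$ be a connected analytic manifold. Testing at one point of $\mathcal M$ shows that $\Phi(\cdot,t_1,t)\not\equiv0$ on $\mathcal M$ for all but countably many $t$. Its zero set is then covered by countably many connected analytic submanifolds of $\mathcal M$ of lower dimension, and is empty if $\dim\mathcal M=0$. The set $\Sigma$ is a finite union of connected analytic manifolds. If $t_2,\ldots,t_{3M+1}$ are chosen successively outside countable sets, the functions $\Phi(\cdot,t_1,t_l)$ therefore have no common zero on $\Sigma$.

The set of time vectors admitting a common zero is closed, and it is null by Fubini's theorem. Outside it, compactness gives $\max_l|\Phi(\chi,t_1,t_l)|\geq c>0$ on $\Sigma$. For a measure $\nu$ on $\mathcal Z$ with $|\mathfrak m_\nu|=1$, the entries of $\Phi$ are the differences $u_\nu(b_i,t_l)-u_\nu(b_i,t_1)$. Homogeneity now yields $|\mathfrak m_\nu|\leq C\norm{F\nu}_2$.
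\end{proof}

Let $d_{\rm BL}(\mu,\mu')$ be the supremum of $\int g\,d(\mu-\mu')$ over $1$-Lipschitz functions with $|g|\leq1$. Let $J_k$ be the Jacobian of $F(\sum_{j\leq k}a_j\delta_{z_j})$ with respect to $\theta=(z_1,a_1,\ldots,z_k,a_k)$.

\begin{corollary}\label{cor:resolution}
Fix a layout and times for which \eqref{eq:stable} holds, and fix $0<a_{\min}\leq a_{\max}$. There are constants $c,C>0$ such that the following holds for $1\leq k\leq K$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Any two configurations with at most $k$ sources each, of strengths at most $a_{\max}$, satisfy
\[
 d_{\rm BL}(\mu,\mu')\leq C\norm{F\mu-F\mu'}_2^{1/(2k-1)} .
\]
\item Let $\mu$ have $k$ sources interior to $\mathcal Z$, with strengths at least $a_{\min}$ and mutual distances at least $\delta\in(0,1]$. Then
\[
 \inf_{\mu'}\norm{F\mu-F\mu'}_2\geq c\,\delta^{2k-2},\qquad\inf_{|w|=1}\norm{J_kw}_2\geq c\,\delta^{2k-1},
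\]
where $\mu'$ ranges over all configurations with fewer than $k$ sources.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), put $\epsilon=\norm{F\mu-F\mu'}_2$. Mollify a test function at scale $h\leq1$ and apply \eqref{eq:stable} with $j=2k$. This gives $d_{\rm BL}\leq C(h+h^{2-2k}\epsilon)$. For $0<\epsilon\leq1$, take $h=\epsilon^{1/(2k-1)}$. For $\epsilon=0$, let $h\to0$. For $\epsilon>1$, use the bound on the strengths.

For (ii), fix a smooth function $\psi$ supported in $|x|<1/2$ and equal to one near the origin. Put $g_l(x)=\psi((x-z_l)/\delta)$. The supports of $g_1,\ldots,g_k$ are disjoint, so one of them contains no source of $\mu'$. For that $l$, inequality \eqref{eq:stable} with $j=2k-1$ gives $a_l\leq C\delta^{2-2k}\norm{F\mu-F\mu'}_2$.

Next let $w=(\dot z_1,\dot a_1,\ldots,\dot z_k,\dot a_k)$. Difference quotients of $\mu$ in the direction $w$ have at most $2k$ atoms. Passing to the limit in \eqref{eq:stable} yields
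\[
 \Bigl|\sum_l\{\dot a_lg(z_l)+a_l\dot z_l\cdot\nabla g(z_l)\}\Bigr|\leq C\norm g_{C^{2k-1}(\mathcal Z')}\norm{J_kw}_2 .
\]
Taking for $g$ the functions $g_l$ and the components of $(x-z_l)g_l(x)$ gives $|w|\leq C\delta^{1-2k}\norm{J_kw}_2$.
\end{proof}

These are the exponents known from super-resolution with full band-limited data and from mixture estimation \cite{BGY,HK}. Additional sensors cannot improve them. Indeed, a finite difference of order $j$ with step $\delta$ along a line has response $O(\delta^j)$ for every layout. Splitting it into positive and negative parts, with $j=2k-1$ and $j=2k-2$, shows that the first two exponents are optimal. The confluent difference on $k$ double nodes does the same for the Jacobian.

For $k=2$, part (ii) gives the orders $\delta^2$ and $\delta^3$. The first is a global counterpart of the local residual in \cite[Proposition~7]{YD}. The second shows that the one-sided bound in \cite[Proposition~8]{YD} has the exact order. Part (ii) also verifies the separation hypothesis of \cite[Proposition~2]{YD}: if the noise norm is at most $\epsilon$ and $c\,\delta^{2k-2}>2\epsilon$, the smallest model fitting the data within $\epsilon$ has exactly $k$ sources.

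\section{Discussion and conclusions}\label{sec:end}

The number of sensors required on a rectangular plate depends on the arithmetic of its shape. One sensor is enough when the squared aspect ratio is irrational. Otherwise the number is $(\log\log K)^{\log2+o(1)}$, both for uniqueness and for resolution with the optimal exponents. The exponent $\log2$ is that of the Hardy--Ramanujan normal order of the divisor function. It appears because $K$ confined sources can exploit only the eigenvalue coincidences produced by primes up to a power of $\log K$. Proposition~\ref{prop:whole} shows that the boundary is a substantial help, since the whole space requires at least $(\log K)^{1-o(1)}$ sensors.

The results have three limitations. The sensor law is asymptotic, and its constants depend on the source region and its distance from the edge, so it does not decide whether a particular four-sensor layout identifies a given small number of sources. The constant in Theorem~\ref{thm:stable} comes from compactness, and we have no bound on its growth with $K$. Finally, the estimates apply to any fit with a small residual, but do not guarantee that a local optimization method finds one. The exact order in the whole space, and the corresponding law for a cube, are not determined here.

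\begingroup\small
\begin{thebibliography}{99}
\bibitem{YD} X.~Yang and Z.~Deng. Reconstructing constant point heat sources from few temperature sensors: sparse selection and spatial resolution. arXiv:2610.21301, 2026.
\bibitem{Ling} L.~Ling, M.~Yamamoto, Y.~C. Hon, and T.~Takeuchi. Identification of source locations in two-dimensional heat equations. \emph{Inverse Problems} 22 (2006), 1289--1305.
\bibitem{JZ} B.~Jin and Z.~Zhou. On the unique identification of finitely many radial heat sources. arXiv:2611.30686, 2026.
\bibitem{LS} C.~G. Lester and R.~H. S{\o}rensen. How many sorted projections determine any $n$ points in $\R^k$? arXiv:2611.06470, 2026.
\bibitem{MPS} J.~Matou\v sek, A.~P\v r\'\i v\v etiv\'y, and P.~\v Skovro\v n. How many points can be reconstructed from $k$ projections? \emph{SIAM J. Discrete Math.} 22 (2008), 1605--1623.
\bibitem{Sakawa} Y.~Sakawa. Observability and related problems for partial differential equations of parabolic type. \emph{SIAM J. Control} 13 (1975), 14--27.
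\bibitem{HR} F.~Hettlich and W.~Rundell. Identification of a discontinuous source in the heat equation. \emph{Inverse Problems} 17 (2001), 1465--1482.
\bibitem{RZ} W.~Rundell and Z.~Zhang. On the identification of source term in the heat equation from sparse data. \emph{SIAM J. Math. Anal.} 52 (2020), 1526--1548.
\bibitem{DCK} U.~Dalmasso, S.~Cen, and Y.~Kian. Recovery of a measure-valued source in the heat equation from sparse boundary measurements. arXiv:2607.15841, 2026.
\bibitem{Lech} C.~Lech. A note on recurring series. \emph{Ark. Mat.} 2 (1953), 417--421.
\bibitem{Richert} H.-E. Richert. Selberg's sieve with weights. \emph{Mathematika} 16 (1969), 1--22. See also H.~Halberstam and H.-E. Richert, \emph{Sieve Methods}, Academic Press, 1974, Chapter~9.
\bibitem{Tamari} D.~Tamari. A refined classification of semi-groups leading to generalised polynomial rings with a generalised degree concept. In \emph{Proc. International Congress of Mathematicians}, Amsterdam, 1954.
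\bibitem{Sontag} E.~D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12 (2002), 553--583.
\bibitem{Kergin} P.~Kergin. A natural interpolation of $C^K$ functions. \emph{J. Approx. Theory} 29 (1980), 278--293.
\bibitem{MM} C.~A. Micchelli and P.~Milman. A formula for Kergin interpolation in $\R^k$. \emph{J. Approx. Theory} 29 (1980), 294--296.
\bibitem{BGY} D.~Batenkov, G.~Goldman, and Y.~Yomdin. Super-resolution of near-colliding point sources. \emph{Inf. Inference} 10 (2021), 515--572.
\bibitem{HK} P.~Heinrich and J.~Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46 (2018), 2844--2870.
\end{thebibliography}
\endgroup
\end{document}
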